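\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{define}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\mdim}{\textup{m-dim}}
\newcommand{\trank}{\textup{t-rank}}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Structural Stabilizability of Undirected Networks: A Vertex-Cover Lower Bound and Improved Randomized Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the largest dimension that the stabilizable subspace of a continuous-time linear system can have when the state matrix is symmetric and only the sparsity pattern is given. Let $r$ and $\tau$ be the term rank and the vertex cover number of the input-unreachable part of the network, and let $d=2\tau-r$. Li, Chen, Pequito, Pappas and Preciado placed the contribution of this part between a cycle-packing bound and $\tau=(r+d)/2$. Their lower bound can remain at $r/2$ while $d$ is arbitrarily large. First, we prove that the contribution is at least $r/2+\frac{1}{128}\sqrt{d/\log_2(d+1)}$ whenever $d\ge1$. Hence, its excess over $r/2$ is polynomially related to $d$, regardless of the size of the network. Then, we consider the optimal recovery problem, in which a limited number of actuators is added. We improve the known $(1-1/e)$ guarantee to $1-1/(2e)$ in expectation, with a randomized polynomial-time algorithm that never evaluates the objective. No larger constant is achievable in polynomial time unless $\mathrm{NP}=\mathrm{RP}$.
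\end{abstract}

\section{Introduction}
The interconnections of a networked system are usually known more reliably than their strengths. Structural system theory therefore asks what can be deduced from the topology alone \cite{lin}. For undirected networks, Li, Chen, Pequito, Pappas and Preciado \cite{li} characterized the topologies that admit a stabilizable realization. They also addressed the more general question of how large the stabilizable subspace can be. Their answer \cite[Theorem~2]{li} consists of a lower bound from vertex-disjoint cycles and an upper bound from independent sets, or equivalently, from vertex covers.

The difficulty lies in the input-unreachable part, where one must maximize the number of negative eigenvalues of a symmetric matrix with a prescribed graph. In spectral graph theory, this is the problem of optimizing the \emph{inertia bound}. By a theorem of Sewell and Trotter \cite{st}, the two bounds of \cite{li} agree on simple graphs that contain no even subdivision of $K_4$. In general, the upper bound is not attained \cite{sinkovic}. Recent work has found large gaps for $C_4$-free graphs \cite{kw}, complements of expanders \cite{tze}, and random graphs \cite{cz}. In the other direction, matrices with many negative eigenvalues can be built from clique partitions (Alon, see \cite{kw}) and from low-rank matrices that fit the graph (Balla, see \cite{tze}). To our knowledge, no earlier result shows that a large excess of the vertex cover number over half the term rank forces a large excess of negative eigenvalues.

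The same quantity measures resilience. In the optimal recovery problem, a defender adds a limited number of actuators to enlarge the stabilizable subspace. This problem is NP-hard, and the greedy algorithm achieves a factor $1-1/e$ \cite[Theorems~5 and~6]{li}. However, each greedy step requires exact values of the maximum dimension, for which \cite{li} provides only bounds.

The contributions of this paper are two-fold. First, we prove a lower bound on the maximum dimension, valid for every undirected network, in terms of the same graph parameter as the upper bound of \cite{li}. Measured from half the term rank of the unreachable part, it is the square root of the upper bound, up to constant and logarithmic factors. No bound of this kind follows from packing cycles or cliques. Second, we give a randomized polynomial-time algorithm for recovery with expected ratio $1-1/(2e)\approx0.816$, and we prove that this constant is optimal unless $\mathrm{NP}=\mathrm{RP}$.

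Section~\ref{sec:prob} states the two problems, and Section~\ref{sec:pre} collects the background. Sections~\ref{sec:analysis} and~\ref{sec:design} contain the results, whose proofs appear in the Appendix. Section~\ref{sec:ex} gives an example, and Section~\ref{sec:con} closes with open questions.

\section{Problem Formulations}\label{sec:prob}
We adopt the model of \cite{li}, namely
\begin{equation}
\dot x=Ax+Bu,\qquad A=A^\top\in\mathbb R^{n\times n},\ B\in\mathbb R^{n\times m}.
\end{equation}
A \emph{structural pair} consists of a symmetric pattern $\bar A\in\{0,\star\}^{n\times n}$ and a pattern $\bar B\in\{0,\star\}^{n\times m}$. A \emph{realization} replaces the $\star$-entries by real numbers, possibly zero, keeping the state matrix symmetric.

\subsection{Analysis of Structural Stabilizability}
\begin{define}[Maximum Dimension \cite{li}]
The stabilizable subspace of $(A,B)$ consists of the initial states from which some input achieves $x(t)\to0$. Its largest dimension over the realizations of $(\bar A,\bar B)$ is denoted by $\mdim(\bar A,\bar B)$.
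\end{define}
Structural stabilizability is the case $\mdim(\bar A,\bar B)=n$.

\begin{prob}\label{p1}
Estimate $\mdim(\bar A,\bar B)$ from the graph of the structural pair.
\end{prob}

\subsection{Optimal Recovery Problem}
Let the columns of $\bar B_{can}\in\{0,\star\}^{n\times m'}$ describe candidate actuators. For $\mathcal J\subseteq[m']=\{1,\dots,m'\}$, let $\bar B_{can}(\mathcal J)$ consist of the columns indexed by $\mathcal J$.

\begin{prob}[Optimal Recovery \cite{li}]\label{p2}
Given $(\bar A,\bar B)$, $\bar B_{can}$ and a budget $k$, maximize
\[
f(\mathcal J)=\mdim(\bar A,[\bar B,\bar B_{can}(\mathcal J)])
\]
over all $\mathcal J\subseteq[m']$ with $|\mathcal J|\le k$.
\end{prob}

\section{Preliminaries}\label{sec:pre}
\subsection{Structural System Theory}
The \emph{term rank} of a pattern, written $\trank$, is the largest number of $\star$-entries in distinct rows and distinct columns. The pattern $\bar A$ defines an undirected graph on the states, whose loops are the diagonal $\star$-entries. Separating the components on which some input acts from the others, we may write
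\[
\bar A=\begin{bmatrix}\bar A_{11}&0\\0&\bar A_{22}\end{bmatrix},\qquad
\bar B=\begin{bmatrix}\bar B_1\\0\end{bmatrix},
\]
where either block may be empty. We call the graph of $\bar A_{22}$ the \emph{unreachable graph}, and we set $t_0=\trank([\bar A_{11},\bar B_1])$.

For a symmetric matrix $X$, let $n_+(X)$ and $n_-(X)$ count its positive and negative eigenvalues. Let $\sig X=n_+(X)-n_-(X)$, and let $X[Y]$ be the principal submatrix indexed by $Y$. For a graph $G$, let $\mu(G)$ be the maximum of $n_-$ over the realizations of its pattern, and let $\tau(G)$ be the least number of vertices meeting all edges and loops.

\begin{lem}[{\cite[Theorem~2 and its proof]{li}}]\label{lem:li}
If $G$ is the unreachable graph of $(\bar A,\bar B)$, then $\mdim(\bar A,\bar B)=t_0+\mu(G)$. Moreover,
\begin{equation}\label{eq:old}
\sum_i\lceil|\mathcal C_i|/2\rceil\le\mu(G)\le\tau(G)
\end{equation}
for any vertex-disjoint loops, edges and cycles $\mathcal C_i$ of $G$, where $|\mathcal C_i|$ is the number of vertices of $\mathcal C_i$.
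\end{lem}

\subsection{Graph Theory}
We write $|G|$ for the number of vertices of $G$, $G[U]$ for an induced subgraph, and $N(S)$ for the set of neighbors of $S$. The independence number is $\alpha(G)=|G|-\tau(G)$, and $r(G)$ is the term rank of the pattern of $G$.

A \emph{factor} is a spanning subgraph whose components are loops, single edges or cycles. A \emph{2-cover} assigns $y_v\in\{0,1,2\}$ to the vertices so that $y_u+y_v\ge2$ for every edge or loop $uv$; its weight is $\sum_vy_v$. We use two standard consequences of K\H{o}nig's theorem \cite[Chapter~6]{lp}:
\begin{itemize}
\item $r(G)$ is the largest $|Y|$ such that $G[Y]$ has a factor;
\item $r(G)$ is the least weight of a 2-cover.
\end{itemize}
Similarly, $2\tau(G)$ is the least weight of a 2-cover with values in $\{0,2\}$. Define
\[
s(G)=2\mu(G)-r(G),\qquad d(G)=2\tau(G)-r(G).
\]
By \eqref{eq:old}, we have $0\le s(G)\le d(G)$.

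The \emph{barbell} consists of two disjoint triangles joined by an edge. An \emph{even subdivision} of a graph inserts an even number of vertices, possibly zero, into each edge.

\begin{lem}[Lov\'asz \cite{lov83}; see also \cite{lp}]\label{lem:lov}
Let $G$ be loopless, with a perfect matching and with $\tau(G)>|G|/2$. Then $G$ has a subgraph $F$ that is an even subdivision of $K_4$ or of the barbell, such that $G-V(F)$ has a perfect matching.
\end{lem}

\section{Analysis of Structural Stabilizability}\label{sec:analysis}
We address Problem~\ref{p1} in two stages. Section~\ref{sec:pm} treats graphs with a perfect matching, and Section~\ref{sec:gen} derives the general bound, Theorem~\ref{thm:main}.

\subsection{Networks with a Perfect Matching}\label{sec:pm}
Let $v$ be a vertex with distinct neighbors $a,b\ne v$. To \emph{fold} $v$ is to delete it and identify $a$ with $b$. An edge $ab$ becomes a loop, and parallel edges are merged. This operation is familiar from vertex cover algorithms \cite{ckj}.

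\begin{lem}\label{lem:fold}
The following statements hold.
\begin{enumerate}
\item If $G_1,\dots,G_t$ are vertex-disjoint subgraphs of $G$, then $\mu(G)\ge\sum_i\mu(G_i)$.
\item If $G'$ arises from $G$ by one fold, then $\mu(G)\ge\mu(G')+1$.
\item An even subdivision $F$ of $K_4$ or of the barbell has $\mu(F)\ge|F|/2+1$. Its vertices can be partitioned into at most three paths, each with an even number of vertices.
\end{enumerate}
\end{lem}

Folding shrinks a path with an odd number of vertices to a single vertex, whose weights towards the remaining graph $H$ are free. Let $A$ be a nonsingular realization of $H$, and let $b_1,b_2,\dots$ be the weight vectors of several such paths. Each path gives a further negative eigenvalue if these vectors are positive and mutually orthogonal for the form $A^{-1}$. Thus orthogonality takes over the role that disjointness plays in \eqref{eq:old}. The next lemma supplies a single $A$ that leaves enough room for every vector.

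\begin{lem}\label{lem:bal}
Let $q\ge1$ be an integer, and let $H$ be a loopless graph with a perfect matching and $\mu(H)<|H|/2+q$. Consider at most $q$ vertex sets $Z_i$, each satisfying $\alpha(H)-\alpha(H-Z_i)\ge5q$. Then $H$ has a nonsingular realization $A$ with $n_-(A)\ge|H|/2$ and $n_+(A^{-1}[Z_i])\ge q$ for all $i$.
\end{lem}

If $\tau(G)$ is large, then suitable paths can be found by repeatedly halving those provided by Lemmas~\ref{lem:lov} and~\ref{lem:fold}. This leads to the following estimate.

\begin{lem}\label{lem:pm}
Let $G$ be a nonempty loopless graph with a perfect matching, and let $k\ge1$ be an integer. If $\mu(G)<|G|/2+k$, then
\[
\tau(G)\le|G|/2+60k^2\log_2|G|.
\]
\end{lem}

\subsection{Maximum Dimension of Stabilizable Subspace}\label{sec:gen}
To remove the dependence on $|G|$, we pass to \emph{$\alpha$-critical} graphs, in which deleting any edge increases $\alpha$.

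\begin{lem}\label{lem:size}
If $G$ is loopless and $\alpha$-critical, has minimum degree at least three, and satisfies $r(G)=|G|$, then $|G|\le d(G)^8$.
\end{lem}

This is a quantitative form of Lov\'asz's finite basis theorem \cite{lov78}; see \cite{bases} for related recent work. We use it only as a tool and claim no novelty for it. The proof included in the Appendix follows the dimension-counting method of \cite{lov77} and \cite{kwa}.

Define $\phi(0)=0$ and
\[
\phi(d)=\frac1{64}\sqrt{\frac{d}{\log_2(d+1)}}\qquad(d\ge1).
\]

\begin{thm}\label{thm:main}
Let $(\bar A,\bar B)$ be a structural pair with symmetric $\bar A$ and unreachable graph $G$. Then,
\begin{enumerate}
\item with $r=r(G)$ and $d=d(G)$,
\begin{equation}\label{eq:main}
\frac{r+\phi(d)}2\le\mdim(\bar A,\bar B)-t_0\le\frac{r+d}2;
\end{equation}
\item if $G'$ is obtained by deleting the vertices of any vertex-disjoint loops, edges and cycles $\mathcal C_i$ of $G$, then
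\begin{align*}
\mdim(\bar A,\bar B)\ge{}&t_0+\sum_i\lceil|\mathcal C_i|/2\rceil\\
&+\frac{r(G')+\phi(d(G'))}2.
\end{align*}
\end{enumerate}
\end{thm}

\begin{remark}
The upper bound in \eqref{eq:main} is that of \cite{li}, and part~2) is their lower bound plus a nonnegative term. Section~\ref{sec:ex} shows that \eqref{eq:main} can exceed the best cycle packing by an unbounded amount. Since $\mdim$ is an integer, \eqref{eq:main} also shows that the upper bound is attained whenever $d\le2$. Beyond this, the estimate is of interest for large $d$, and we have not optimized its constant.
\end{remark}

\section{Optimal Recovery Problem}\label{sec:design}
Throughout this section, let $\gamma=1-1/(2e)$.

\subsection{Computational Complexity of Problem~\ref{p2}}
Applying the construction of \cite{li} to Feige's hard instances of maximum coverage \cite{feige} limits what any efficient algorithm can achieve.

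\begin{thm}\label{thm:hard}
Fix $\varepsilon>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm for Problem~\ref{p2} has expected approximation ratio at least $\gamma+\varepsilon$ on all instances.
\end{thm}

\subsection{Solution to Problem~\ref{p2}}
Let $K$ range over the components of the unreachable graph of $(\bar A,\bar B)$. Put $r_K=r(K)$ and $w_K=r_K-\mu(K)$. Since $r_K/2\le\mu(K)\le r_K$, we have $0\le w_K\le r_K/2$. The function
\[
\rho(\mathcal J)=\trank([\bar A,\bar B,\bar B_{can}(\mathcal J)])-\trank([\bar A,\bar B])
\]
is the rank function of a matroid on $[m']$, namely a contraction of a transversal matroid. Both $\mu$ and the term rank are additive over diagonal blocks, so Lemma~\ref{lem:li} gives
\begin{equation}\label{eq:f}
f(\mathcal J)=t_0+\rho(\mathcal J)+\sum_Kr_K-\sum_{K\text{ missed}}w_K.
\end{equation}
Here, $K$ is \emph{missed} if no actuator in $\mathcal J$ acts on it.

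The numbers $w_K$ are not available to the algorithm. We therefore optimize a concave surrogate that works for all their possible values, in the spirit of non-oblivious local search \cite{fw}. Take two copies $j',j''$ of each candidate $j$. Let $\mathcal M$ be the matroid whose independent sets have at most $k$ elements and have a $\rho$-independent set of first copies. With $P(\mathcal M)$ its independent set polytope, consider
\begin{equation}\label{eq:qp}
\begin{aligned}
\max\ \ &5\sum_jx_{j'}+\sum_Kr_K\Big(\frac74z_K-\frac38z_K^2\Big)\\
\text{s.t.}\ \ &x\in P(\mathcal M),\qquad0\le z_K\le1,\\
&z_K\le\sum_{j\text{ acts on }K}(x_{j'}+x_{j''}).
\end{aligned}
\end{equation}
We round the solution using a result of Chekuri, Vondr\'ak and Zenklusen \cite{cvz}. Given $x$ in a matroid polytope, their procedure returns in polynomial time a random independent set $\mathcal R$ such that, for every element $i$ and every set $S$,
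\begin{equation}\label{eq:round}
\Pr(i\in\mathcal R)=x_i,\quad
\Pr(\mathcal R\cap S=\emptyset)\le\prod_{i\in S}(1-x_i).
\end{equation}

\begin{algorithm}[t]
\caption{Randomized recovery}\label{alg}
\begin{algorithmic}[1]
\Require $(\bar A,\bar B)$, $\bar B_{can}$, and the budget $k$
\Ensure A set $\mathcal J\subseteq[m']$ with $|\mathcal J|\le k$
\State Find the unreachable components and their term ranks.
\State Compute an optimal solution $(x,z)$ of \eqref{eq:qp}.
\State Round $x$ to an independent set $\mathcal R$ satisfying \eqref{eq:round}.
\State \Return $\mathcal J=\{j: j'\in\mathcal R\text{ or }j''\in\mathcal R\}$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:alg}
Algorithm~\ref{alg} runs in polynomial time. Its output is always feasible and satisfies $\mathbb E f(\mathcal J)\ge\gamma f(\mathcal J^*)$, where $\mathcal J^*$ is an optimal solution of Problem~\ref{p2}.
\end{thm}

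\section{Illustrative Example}\label{sec:ex}
We compare \eqref{eq:old} and \eqref{eq:main} on a M\"obius grid, a variant of the classical obstruction to packing odd cycles \cite{reed}. Let $h\ge4$ be even. Take the $h\times h$ grid, and add a twisted edge from $(i,h)$ to $(h+1-i,1)$ for each $i$. Let $\bar A$ be the pattern of this graph $G$ and let $\bar B=0$, so that $t_0=0$ and $r(G)=n=h^2$.

A cycle is odd exactly when it uses an odd number of twisted edges, that is, when it is one-sided in the M\"obius strip. Any two such cycles intersect. Hence, the left side of \eqref{eq:old} is an integer not exceeding $(n+1)/2$, and its best value is $n/2$. Clique partitions also give $n/2$, because $G$ has no triangle.

For $i\le h/2$, form a cycle as follows. Start at $(h+1-i,1)$, move along the row to column $i$, along that column to row $i$, along that row to $(i,h)$, and return by the twisted edge. These $h/2$ odd cycles are edge-disjoint. Each contains an edge with no end in a fixed maximum independent set $I$.

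On the other hand, the edges of $G$ are covered by four perfect matchings. Two use the horizontal and twisted edges alternately. The other two use the vertical edges alternately, one of them being completed inside rows $1$ and $h$. Every perfect matching has exactly $n/2-|I|=d(G)/2$ edges with no end in $I$. Therefore $d(G)\ge h/4$, and Theorem~\ref{thm:main} gives
\[
\mdim(\bar A,0)\ge\frac n2+\Omega\Big(\frac{n^{1/4}}{\sqrt{\log n}}\Big).
\]

\section{Conclusion}\label{sec:con}
We showed that the vertex cover number of the unreachable graph controls the maximum dimension of the stabilizable subspace from below as well as from above. We also identified $1-1/(2e)$ as the best expected ratio for polynomial-time recovery, assuming $\mathrm{NP}\ne\mathrm{RP}$.

Two questions remain open. We do not know whether $\phi(d)$ can be replaced by a nearly linear function, or whether a deterministic polynomial-time algorithm can achieve the same recovery ratio.

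\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:fold}]
For 1), use a block diagonal realization.

For 2), let $X$ realize the quadratic form $2x_v(x_a-x_b)$. Its kernel is $\{x:x_v=0,\ x_a=x_b\}$. The form of any realization of $G'$ is the restriction to this kernel of the form of a realization $Y$ of $G$. We can thus choose $Y$ negative definite on a subspace $W\subseteq\ker X$ of dimension $\mu(G')$. Take $u$ with $u^\top Xu<0$. For large $\lambda$, the realization $Y+\lambda X$ is negative definite on $W\oplus\mathbb Ru$.

For 3), the adjacency matrices of $K_4$ and of two disjoint triangles have three and four negative eigenvalues, respectively. Inserting two vertices into an edge is undone by one fold, so the inequality follows from 1) and 2). An even subdivision of the barbell has a Hamiltonian path. For $K_4$, take a path spanning a subdivided 4-cycle, together with the nonempty interiors of the two diagonals.
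\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bal}]
Let $V=V(H)$. Give the $j$-th edge of $H$ the weight $\epsilon_j\lambda^{3^j}$, where the $\epsilon_j$ are independent uniform signs. Call this realization $A$.

\emph{Step 1: Principal submatrices.} For $Y\subseteq V$, the expansion of $\det A[Y]$ has one term for each factor of $H[Y]$. Up to sign and a power of two, this term is the product of the weights on the cycles and the squared weights on the single edges. Distinct factors have distinct degrees in $\lambda$, by uniqueness of ternary expansions.

If $H[Y]$ has a factor, let $F_Y$ be the one of largest degree. It contains no even cycle, since the degree of an even cycle is the average of the distinct degrees of its two perfect matchings. Fix $\lambda$ so large that, for all such $Y$, the term of $F_Y$ exceeds in absolute value the sum of the absolute values of the other terms. Then, for every choice of signs, $A[Y]$ is nonsingular exactly when $H[Y]$ has a factor.

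This domination persists while the weights outside $F_Y$ are scaled continuously to zero. Hence, $\sig A[Y]$ is the sum of the signatures of the components of $F_Y$. A single edge has signature zero. Deleting a vertex of an odd cycle $\mathcal C$ leaves a nonsingular bipartite path, so $\mathcal C$ has signature $\chi_{\mathcal C}\in\{\pm1\}$ by interlacing. The determinant of $\mathcal C$ is twice the product of its weights. Thus $\chi_{\mathcal C}$ is the product of the $\epsilon_j$ on $\mathcal C$, times a sign depending only on $|\mathcal C|$. We obtain
\begin{equation}\label{eq:sig}
\sig A[Y]=\sum_{\mathcal C\text{ cycle of }F_Y}\chi_{\mathcal C},
\end{equation}
and the random variables $\chi_{\mathcal C}$ of distinct cycles are orthonormal. If $F_Y$ has $c_Y$ cycles, then $\mu(H)\ge(|Y|+c_Y)/2$ by \eqref{eq:old}. Therefore,
\begin{equation}\label{eq:cy}
c_Y<|V\setminus Y|+2q.
\end{equation}
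As $H$ has a perfect matching, $\Gamma=A^{-1}$ exists.

\emph{Step 2: Ranks.} Fix $Z=Z_i$, and put $\delta=|H-Z|-r(H-Z)$. Let $S_0$ and $S_2$ be the sets on which a minimum 2-cover of $H-Z$ equals $0$ and $2$, so that $|S_0|-|S_2|=\delta$. The set $S_0$ is independent, and its neighbors in $H$ lie in $R=S_2\cup Z$. A perfect matching of $H$ matches $S_0$ into $R$. Hence, a maximum independent set $I$ of $H$ has at most $|R|$ vertices in $S_0\cup R$. The set $(I\setminus R)\cup S_0$ is independent in $H-Z$, and its size is at least $|I|-|R|+|S_0|$. It follows that
\[
|Z|-\delta=|R|-|S_0|\ge\alpha(H)-\alpha(H-Z)\ge5q.
\]

By Step 1, $A[V\setminus Z]$ has a nonsingular principal submatrix of order $r(H-Z)$, so its nullity is at most $\delta$. After extending vectors by zeros, $x\mapsto Ax$ maps its kernel bijectively onto the kernel of $\Gamma[Z]$. Thus $\rank\Gamma[Z]\ge5q$.

A symmetric matrix has a nonsingular principal submatrix of order equal to its rank. For one choice of signs, we can therefore pick $Z'\subseteq Z$ with $z=|Z'|\ge5q$ and $\Gamma[Z']$ nonsingular. Then $A[V\setminus Z']$ is nonsingular, so $H-Z'$ has a factor. Consequently, both matrices are nonsingular for every choice of signs.

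\emph{Step 3: Signs.} The matrix $\Gamma[Z']$ is the inverse of the Schur complement of $A[V\setminus Z']$ in $A$. Hence,
\[
\sig\Gamma[Z']=\sig A-\sig A[V\setminus Z'].
\]
By \eqref{eq:sig} and \eqref{eq:cy}, the second moment of this variable is at most $c_V+c_{V\setminus Z'}<z+4q$. If $n_+(\Gamma[Z'])<q$ or $n_-(\Gamma[Z'])<q$, then $|\sig\Gamma[Z']|>z-2q$. By Markov's inequality, this has probability less than
\[
\frac{z+4q}{(z-2q)^2}\le\frac1q,
\]
where the last inequality is equivalent to $z\ge5q$. By the union bound and interlacing, some choice of signs gives $n_\pm(\Gamma[Z_i])\ge q$ for all $i$. One of $A$ and $-A$ then has all the required properties.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pm}]
Let $V=V(G)$. For $U\subseteq V$, write $\alpha(U)=\alpha(G[U])$ and $g(U)=|U|/2-\alpha(U)$. We must show that $g(V)\le60k^2\log_2|G|$.

\emph{Step 1: Few paths.} Apply Lemma~\ref{lem:lov} repeatedly, each time deleting the vertices of the subgraph found. This leaves a set $U_0$ with a perfect matching and $g(U_0)=0$. If $t$ subgraphs were deleted, then $\mu(G)\ge|G|/2+t$ by Lemma~\ref{lem:fold}, so $t<k$. Thus $V\setminus U_0$ is partitioned into at most $3k$ paths with even numbers of vertices. We call them \emph{lines}, and we orient each of them.

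Let $M$ consist of the perfect matchings of the lines and a perfect matching of $U_0$. A \emph{segment} is a subpath of a line that begins and ends with edges of $M$. Its \emph{length} is the number of its edges in $M$. Adding the two ends of an edge to a set disjoint from it increases $g$ by $0$ or $1$. Hence, adding a segment increases $g$ by at most its length.

\emph{Step 2: Halving.} We maintain a family $\mathcal T$ of disjoint segments, initially the lines. Let $U$ denote the set of vertices outside the current segments. Repeat the first applicable rule below until neither applies.
\begin{enumerate}
\item[(a)] If some $T\in\mathcal T$ has $g(U\cup T)-g(U)<12k$, discard $T$, so that its vertices join $U$.
\item[(b)] If $0<|\mathcal T|<5k$, split a longest segment into two segments whose lengths differ by at most one.
\end{enumerate}
A segment that is split has length between $12k$ and $|G|/2$. Its length therefore lies in one of at most $\log_2|G|-1$ intervals $(2^{j-1},2^j]$. At the first split in such an interval, there are fewer than $5k$ segments, and none is longer than $2^j$. All segments created afterwards have length at most $2^{j-1}$. Thus each interval accounts for fewer than $5k$ splits.

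The process therefore stops, after at most $3k+5k(\log_2|G|-1)\le5k\log_2|G|$ discards. Splits do not change $U$. If the final family is empty, then $g(V)\le12k\cdot5k\log_2|G|$, as required. Otherwise, there are at least $5k$ segments, each satisfying
\begin{equation}\label{eq:marg}
g(U\cup T)-g(U)\ge12k.
\end{equation}
We show that this is impossible.

\emph{Step 3: Odd paths.} Pair up consecutive segments along each line. At most $3k$ segments stay unpaired, so we can select $k$ pairs. In each selected pair, remove the last vertex of the first segment and the first vertex of the second. This produces $q=2k$ disjoint paths $T_1,\dots,T_q$, each with an odd number of vertices.

Let $H$ be induced by $U$ and the $q$ removed vertices. The two vertices removed from a pair, together with the part of the line between them, form a path in $H$ with an even number of vertices. Matching along these paths and using $M$ elsewhere gives a perfect matching of $H$. Moreover, $G-V(H)$ has a matching that misses only $q$ vertices. Hence,
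\[
\mu(H)\le\mu(G)-\frac{|G|-|H|-q}2<\frac{|H|}2+q.
\]

Let $P_i$ be the set of vertices in odd positions of $T_i$, so that $|P_i|=(|T_i|+1)/2$. If $P_i$ spans an edge, then this edge closes an odd cycle, and the rest of $T_i$ has a perfect matching. In this case,
\begin{equation}\label{eq:chord}
\mu(G[V(T_i)])\ge|P_i|.
\end{equation}
Let $L$ be the set of indices $i$ for which $P_i$ is independent. For $i\in L$, put $Z_i=N(P_i)\cap V(H)$, and let $T$ be the segment from which $T_i$ arose. Then $|T|=2|P_i|$ and $\alpha(U\cup T)\ge|P_i|+\alpha(U\setminus Z_i)$. By \eqref{eq:marg}, we get $\alpha(U)-\alpha(U\setminus Z_i)\ge12k$. Since $H$ has only $q$ vertices outside $U$,
\[
\alpha(H)-\alpha(H-Z_i)\ge12k-q=5q.
\]

\emph{Step 4: Weights.} Apply Lemma~\ref{lem:bal} to $H$ and the sets $Z_i$, $i\in L$, obtaining $A$. Choose vectors $b_i$ supported on $Z_i$, one at a time, such that
\[
b_i^\top A^{-1}b_i>0,\qquad b_j^\top A^{-1}b_i=0\quad(j\in L,\ j<i).
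\]
This is possible because we impose fewer than $q$ linear conditions on a positive subspace of dimension at least $q$. Let $E$ have the columns $b_i$. The Schur complement $-E^\top A^{-1}E$ is negative definite, so
\[
n_-\begin{bmatrix}A&E\\E^\top&0\end{bmatrix}=n_-(A)+|L|\ge\frac{|H|}2+|L|.
\]

Let $G_1$ be induced by $V(H)$ and the paths $T_i$, $i\in L$. Folding the $|P_i|-1$ vertices in even positions of $T_i$ merges $P_i$ into one vertex adjacent to all of $Z_i$. The matrix above realizes the graph obtained after all these folds. Lemma~\ref{lem:fold} thus gives $\mu(G_1)\ge|H|/2+\sum_{i\in L}|P_i|$. Adding \eqref{eq:chord} for $i\notin L$, and the perfect matchings of the unselected segments, we obtain $\mu(G)\ge|G|/2+q/2=|G|/2+k$. This contradicts the hypothesis.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
Let $I$ be a maximum independent set and $C$ its complement. Then $d=d(G)=|C|-|I|$. Let $M\in\mathbb R^{I\times C}$ have algebraically independent entries on the edges between $I$ and $C$, and zeros elsewhere. Since $r(G)=|G|$, the set $I$ can be matched into $C$. Thus $M$ has full row rank, and $W=\ker M$ has dimension $d$.

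Every independent $S\subseteq C$ satisfies $|N(S)\cap I|\ge|S|$, since $(I\setminus N(S))\cup S$ is independent. By Hall's theorem, the columns of $M$ indexed by such a set are linearly independent.

Consider an edge $ab$ inside $C$, and an independent set $J$ of $G-ab$ of size $|I|+1$. The set $S=J\cap C$ spans only the edge $ab$, and it has at most $|I\setminus J|=|S|-1$ neighbors in $I$. Hence, $S$ supports a nonzero $w\in W$. As $S\setminus\{a\}$ and $S\setminus\{b\}$ are independent, $w_aw_b\ne0$. The corresponding product vanishes on every other edge inside $C$. These products are therefore linearly independent quadratic forms on $W$, and $C$ spans at most $d(d+1)/2$ edges.

Let $T$ be the set of ends of these edges. Since $C\setminus T$ is independent, the space
\[
\mathcal Y=\{y\in\mathbb R^I: y^\top M\text{ vanishes on }C\setminus T\}
\]
has dimension $|T|-d\le d^2$. For each $u\in I$, fix three neighbors $a_u,b_u,c_u$, and define on $\mathcal Y^3\times W^2$ the multilinear form
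\[
\Phi_u(y,y',y'',w,w')=y_uy'_uy''_u\,(w_{a_u}w'_{b_u}-w_{b_u}w'_{a_u}).
\]
It is alternating in $w,w'$, so these forms lie in a space of dimension at most $d^6\binom d2$. We show that they are linearly independent. This gives $|G|=2|I|+d\le d^7(d-1)+d\le d^8$.

Fix $v\in I$, with chosen neighbors $a,b,c$. Take an independent set $J$ of $G-va$ of size $|I|+1$, and put
\[
S_a=J\cap C,\qquad R_a=(I\setminus J)\cup\{v\}.
\]
Then $S_a$ is independent, $|S_a|=|R_a|$, $N(S_a)\cap I\subseteq R_a$, and $N(v)\cap S_a=\{a\}$. The columns in $S_a$ thus form a basis of the vectors supported on $R_a$. For $u\in R_a$, let $x^{a,u}$ be the vector supported on $S_a$ with $Mx^{a,u}=\mathbf e_u$, the $u$-th unit vector. Row $v$ of this equation shows that $x^{a,u}_a\ne0$ exactly when $u=v$. Extend the independent set $S_a\cup(C\setminus T)$ to a column basis $D_a$ of $M$. Make the same definitions for $b$ and $c$.

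Choose $\eta,\zeta\in\mathbb R^I$ such that $\eta^\top M$ agrees with $\mathbf e_a^\top$ on $D_a$, and $\zeta^\top M$ agrees with $\mathbf e_a^\top$ on $D_b$. Then $y^{ab}=\eta-\zeta$ belongs to $\mathcal Y$. For $u\in R_a\cap R_b$, we have $\eta_u=\eta^\top Mx^{a,u}=x^{a,u}_a$. Likewise, $\zeta_u=x^{b,u}_a=0$, because $a\notin S_b$. Thus $y^{ab}$ is nonzero at $v$ and vanishes on the rest of $R_a\cap R_b$. Construct $y^{bc}$ and $y^{ca}$ in the same way.

Finally, let $w=x^{a,v}-x^{c,v}$ and $w'=x^{b,v}-x^{c,v}$, which belong to $W$. Evaluate the forms at $(y^{ab},y^{bc},y^{ca},w,w')$. For $u=v$, the last factor is $x^{a,v}_ax^{b,v}_b\ne0$, so $\Phi_v\ne0$. If $u\ne v$ lies in two of $R_a,R_b,R_c$, then one of the first three factors vanishes. Otherwise, at most one of $x^{a,v},x^{b,v},x^{c,v}$ is nonzero on $N(u)$. The restrictions of $w$ and $w'$ to $N(u)$ are then linearly dependent, and the last factor vanishes. Hence, $\Phi_u=0$ for all $u\ne v$, which proves linear independence.
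\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:li} and part 1) of Lemma~\ref{lem:fold}, both statements follow once we prove $s(G)\ge\phi(d(G))$ for every graph. Let $G$ be a counterexample with the least total number of vertices, edges and loops. Then $d(G)\ge1$.

\emph{Step 1: Reductions.} There is no smaller graph $G'$ and integer $h\ge0$ with
\begin{equation}\label{eq:red}
\begin{gathered}
\mu(G)\ge\mu(G')+h,\qquad\tau(G)\le\tau(G')+h,\\
r(G)\le r(G')+2h.
\end{gathered}
\end{equation}
Indeed, with $j=r(G')+2h-r(G)\ge0$, these inequalities give $s(G)\ge s(G')+j$ and $d(G)\le d(G')+j$. The function $\phi$ is nondecreasing with increments at most one, so $s(G)\ge\phi(d(G'))+j\ge\phi(d(G))$, a contradiction.

Call a nonempty vertex set $X$ \emph{removable} if some $Y\subseteq X$ meets all edges and loops that meet $X$, and $\mu(G[X])\ge|Y|$. In that case, 2-covers of $G-X$ extend by $2$ on $Y$ and $0$ on $X\setminus Y$, and \eqref{eq:red} holds with $G'=G-X$ and $h=|Y|$. Thus no set is removable. In particular, $G$ has no loop.

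Next, as in the reduction of Nemhauser and Trotter \cite{nt},
\begin{equation}\label{eq:hall}
|N(S)|>|S|\quad\text{for all independent }S\ne\emptyset.
\end{equation}
Otherwise, take an inclusion-minimal violating set $S$. By Hall's theorem, any $|N(S)|$ of its vertices can be matched onto $N(S)$. Then $S\cup N(S)$ is removable, with $Y=N(S)$.

By \eqref{eq:hall}, all degrees are at least two. Suppose that $v$ has exactly two neighbors $a,b$, and let $G'$ be the result of folding $v$. A 2-cover of $G'$ with value $y$ on the merged vertex extends by $y_a=y_b=y$ and $y_v=2-y$. Together with Lemma~\ref{lem:fold}, this gives \eqref{eq:red} with $h=1$. Thus all degrees are at least three.

We claim that $r(G-uv)=|G|$ for each edge $uv$. Otherwise, let $S$ be the zero set of a minimum 2-cover of $G-uv$. It is independent in $G-uv$, and its set $Q$ of neighbors there has $|Q|<|S|$. By \eqref{eq:hall}, $S$ contains both $u$ and $v$. By \eqref{eq:hall} and Hall's theorem, each of $S\setminus\{u\}$ and $S\setminus\{v\}$ can be matched into $Q$, and hence onto $Q$. Match the rows $S\setminus\{u\}$ to the columns $Q$, the rows $Q$ to the columns $S\setminus\{v\}$, and row $u$ to column $v$. This shows that $G[S\cup Q]$ has term rank $2|S|-1$, so $\mu(G[S\cup Q])\ge|S|$. Then $S\cup Q$ is removable with $Y=Q\cup\{u\}$, a contradiction.

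It follows that $r(G)=|G|$. Moreover, $\tau(G-uv)<\tau(G)$ for each edge, since otherwise \eqref{eq:red} holds with $h=0$. Thus $G$ is $\alpha$-critical, and Lemma~\ref{lem:size} gives $|G|\le d^8$, where $d=d(G)$.

\emph{Step 2: The estimate.} Put $s=s(G)$. Choose a factor of $G$ consisting of single edges and $c$ odd cycles. By \eqref{eq:old}, $c\le s$. If $s=0$, then this factor is a perfect matching. As $d\ge1$, Lemmas~\ref{lem:lov} and~\ref{lem:fold} would give $s\ge2$. Hence, $s\ge1$.

Delete one vertex from each of the $c$ cycles. The resulting graph $G_0$ has a perfect matching, and
\[
\mu(G_0)\le\mu(G)=\frac{|G_0|+c+s}2<\frac{|G_0|}2+s+1.
\]
Lemma~\ref{lem:pm} with $k=s+1$, and $\tau(G)\le\tau(G_0)+c$, now yield
\begin{align*}
d&\le c+120(s+1)^2\log_2|G_0|\\
&\le s+960(s+1)^2\log_2d\le64^2s^2\log_2(d+1).
\end{align*}
Thus $s\ge\phi(d)$, and $G$ is not a counterexample.
\end{proof}

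\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We may assume that $\gamma+\varepsilon\le1$. By \cite[Section~5]{feige}, it is NP-hard to distinguish set systems on $p$ elements in which some $k$ sets cover everything from those in which any $k$ sets cover at most $(1-1/e+\varepsilon)p$ elements.

As in \cite{li}, represent each element by two adjacent states without loops, and let $\bar B=0$. Each set gives a candidate that acts on the first state of each of its elements. In \eqref{eq:f}, we have $t_0=0$, $\rho=0$, $r_K=2$ and $w_K=1$. Thus $f(\mathcal J)$ is $p$ plus the number of covered elements.

If a full cover exists, an algorithm with expected ratio $\gamma+\varepsilon$ covers at least $(1-1/e+2\varepsilon)p$ elements in expectation. It therefore covers more than $(1-1/e+\varepsilon)p$ elements with probability at least $\varepsilon$. In the other case, it never does so. Repeating the algorithm gives $\mathrm{NP}=\mathrm{RP}$.
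\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Consider the fractional matchings in the bipartite graph of $[\bar A,\bar B,\bar B_{can}]$ that put total mass $\trank([\bar A,\bar B])$ on the columns of $[\bar A,\bar B]$. They form a face of the integral bipartite matching polytope. Recording the masses on the candidate columns projects this face onto the independent set polytope of $\rho$. Adding the constraints $0\le x_{j''}\le1$ and $\sum_j(x_{j'}+x_{j''})\le k$ describes $P(\mathcal M)$. Hence, \eqref{eq:qp} is a rational convex quadratic program of polynomial size, which can be solved exactly in polynomial time \cite{ktk}. The output is feasible because $|\mathcal J|\le|\mathcal R|\le k$.

Put $\xi=\sum_jx_{j'}$. By \eqref{eq:round}, $\mathbb E\rho(\mathcal J)\ge\xi$, and $K$ is missed with probability at most $e^{-z_K}$. Let $\rho^*=\rho(\mathcal J^*)$. Set $z_K^*=0$ if $\mathcal J^*$ misses $K$, and $z_K^*=1$ otherwise. Choose first copies for a $\rho$-basis of $\mathcal J^*$, and second copies for its other elements. Together with $z^*$, this is feasible for \eqref{eq:qp}. With $\ell(z)=\frac74-\frac34z$, first-order optimality of $(x,z)$ gives
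\begin{equation}\label{eq:foc}
\sum_Kr_K\ell(z_K)(z_K-z_K^*)\ge5(\rho^*-\xi).
\end{equation}

We claim that, for $z\in[0,1]$, $z^*\in\{0,1\}$ and $\omega\in[0,\frac12]$,
\begin{equation}\label{eq:scalar}
1-\omega e^{-z}-\gamma\big(1-\omega(1-z^*)\big)\ge\frac{\ell(z)(z-z^*)}{2e}.
\end{equation}
If $z^*=1$, put $t=1-z$. The left side is at least $(1-e^t)/(2e)$, and the right side equals $-(t+\frac34t^2)/(2e)$. The claim follows from $e^t\le1+t+\frac34t^2$ on $[0,1]$.

If $z^*=0$, the left side equals $\frac1{2e}+\omega(\gamma-e^{-z})$. For $z\ge\frac14$, we have $e^{-z}<\gamma$ and $z\ell(z)\le1$. For $z<\frac14$, the left side is at least $\frac1{4e}$, while $z\ell(z)<\frac12$. This proves \eqref{eq:scalar}.

For each $K$ with $r_K>0$, apply \eqref{eq:scalar} with $\omega=w_K/r_K$, multiply by $r_K$, and sum. Using \eqref{eq:f}, \eqref{eq:foc} and $t_0\ge0$, we obtain
\begin{align*}
\mathbb Ef(\mathcal J)-\gamma f(\mathcal J^*)
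&\ge\xi-\gamma\rho^*+\frac5{2e}(\rho^*-\xi)\\
&=\Big(1-\frac5{2e}\Big)\xi+\Big(\frac3e-1\Big)\rho^*.
\end{align*}
Both coefficients are positive, so the right side is nonnegative.
\end{proof}

\end{document}
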